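# The Smallest Sample Sets on a Sphere That Determine a Quadratic Model in Every Cayley Chart

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model based derivative-free method on the unit sphere of $\mathbb R^n$ can reuse its sample points by mapping them into the Cayley chart at the current iterate. However, a change of chart is not affine and may destroy poisedness. We ask how many points are needed to determine a quadratic model in every chart, where a point antipodal to the center is left out of that chart. A single chart requires $N=n(n+1)/2$ points. We prove that, for every $n\ge3$, the answer is exactly $N+2$. The lower bound is topological, and the optimal set is explicit. In contrast, independent uniform points have this property with probability one if and only if there are at least $N+n-1$ of them. Furthermore, we show that $N+3$ suitably chosen points have a poisedness constant on the unit ball that is polynomial in $n$, uniformly over all charts.

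**AMS subject classifications:** 65D05, 90C56, 14P25

**Key words:** Derivative-free optimization, spherical optimization, Cayley transformation, poisedness, quadratic model, fibration.

## 1 Introduction

This paper concerns the sample sets used by derivative-free methods for the problem

$$\min f(\mathbf x)\qquad\text{s.t. }\mathbf x\in\mathcal S^{n-1}:=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|=1\},\tag{1.1}$$

where $n\ge3$ throughout. The Derivative-Free Geometric Algorithm (DFGA) of Chen, Xi and Zhang [3] stores a finite set $\mathcal X\subset\mathcal S^{n-1}$. At each iterate $\mathbf x$, it maps $\mathcal X$ into $\mathbb R^{n-1}$ by a Cayley chart $\varphi_{\mathbf x}$ and fits a quadratic there. In unconstrained optimization, moving the center only translates the sample set, so a poised set stays poised. On the sphere, moving the center applies a Möbius transformation, which does not preserve quadratic polynomials. Hence, it is natural to ask:

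*How many points must $\mathcal X$ contain in order to determine a quadratic model in every Cayley chart?*

We call such a set *universal*. A quadratic in $n-1$ variables has

$$N:=\tfrac12n(n+1)$$

coefficients, so the issue is the number of points needed beyond $N$.

We have not found this question in the literature. The related work falls into three groups. The first studies poisedness in fixed Euclidean coordinates. It includes the theory of Conn, Scheinberg and Vicente [7, 8] and the optimal interpolation sets of Ragonneau and Zhang [13].

The second group studies polynomials on the sphere itself; see, for example, [10]. A set that determines all spherical polynomials of degree at most two is universal by Lemma 2.1 below, which gives the bound $N+n$. A dimension count of the kind used in phase retrieval [1, 6] lowers this to $N+n-1$. Vinzant's frame of eleven vectors in $\mathbb C^4$ [14] shows that special configurations can sometimes beat such a count.

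The third group belongs to algebraic geometry. The centers from which a finite set projects into a quadric form its Weddle locus, studied over $\mathbb C$ in [4]. Our question concerns the real points of such a locus on a sphere through the set. For $n=3$, the Euler characteristic argument of Degtyarev and Kharlamov [9], and more generally Welschinger's invariants [15], produce real singular curves through prescribed real points. The case $n=3$ of our lower bound can be obtained in that way, and we do not claim it as new.

We establish the following results. The smallest universal set has exactly $N+2$ points (Theorem 3.1), so the excess over $N$ does not grow with the dimension. A sample of $p$ independent uniform points is universal with probability zero for $p\le N+1$, with probability strictly between zero and one for $N+2\le p\le N+n-2$, and with probability one for $p\ge N+n-1$ (Theorem 4.1). Our explicit optimal set is badly conditioned. However, there are universal sets of $N+3$ points whose poisedness constant on the unit ball is polynomial in $n$ in all charts (Theorem 5.1). We also show that the $2n-1$ random points with which DFGA starts are almost surely poised, in the minimum Frobenius norm sense, in every chart (Theorem 4.2).

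Section 2 translates the question into one about singular zeros of spherical polynomials. The minimum cardinality is determined in Section 3. Section 4 treats random samples, and Section 5 treats conditioning. The last section lists what remains open.

## 2 Quadratic models on a unit sphere

### 2.1 Cayley charts

Let $\mathbf x\in\mathcal S^{n-1}$, and let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf x^\perp$. The chart of [3, Theorem 2.1] is the bijection

$$\varphi_{\mathbf x}:\mathcal S^{n-1}\setminus\{-\mathbf x\}\to\mathbb R^{n-1},\qquad \varphi_{\mathbf x}(\mathbf y)=\frac{Q^T\mathbf y}{t_{\mathbf x}(\mathbf y)},\qquad t_{\mathbf x}(\mathbf y):=\frac{1+\mathbf x^T\mathbf y}{2}.$$

It is a stereographic projection from $-\mathbf x$. For $\mathbf z=\varphi_{\mathbf x}(\mathbf y)$, we have

$$t_{\mathbf x}(\mathbf y)=(1+\|\mathbf z\|^2/4)^{-1}.\tag{2.1}$$

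Let $\mathbb P^2_{n-1}$ be the space of polynomials of degree at most two on $\mathbb R^{n-1}$. Let $\mathcal V$ be the space of restrictions to $\mathcal S^{n-1}$ of polynomials of degree at most two on $\mathbb R^n$, with the norm $\|q\|_\infty=\max_{\mathcal S^{n-1}}|q|$. The only such polynomials vanishing on the sphere are the multiples of $\|\mathbf y\|^2-1$. Hence,

$$\dim\mathcal V=N+n.$$

Write $\operatorname{grad}q(\mathbf y)=(I-\mathbf y\mathbf y^T)\nabla q(\mathbf y)$ and

$$\mathcal V_{\mathbf y}=\{q\in\mathcal V:\ q(\mathbf y)=0,\ \operatorname{grad}q(\mathbf y)=\mathbf 0\}.$$

Affine functions realize every value and tangential gradient at $\mathbf y$, so $\dim\mathcal V_{\mathbf y}=N$. A nonzero $q\in\mathcal V$ is called *singular* if it belongs to some $\mathcal V_{\mathbf y}$, and *nonsingular* otherwise.

**Lemma 2.1.** *The map $P\mapsto t_{\mathbf x}^2\,(P\circ\varphi_{\mathbf x})$, with value zero at $-\mathbf x$, is an isomorphism from $\mathbb P^2_{n-1}$ onto $\mathcal V_{-\mathbf x}$.*

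*Proof.* The image of $P(\mathbf z)=c+\mathbf g^T\mathbf z+\frac12\mathbf z^TH\mathbf z$ is

$$c\,t_{\mathbf x}(\mathbf y)^2+t_{\mathbf x}(\mathbf y)\,\mathbf g^TQ^T\mathbf y+\tfrac12\mathbf y^TQHQ^T\mathbf y.$$

This is a quadratic form in affine functions that vanish at $-\mathbf x$, so it lies in $\mathcal V_{-\mathbf x}$. The map is injective, and both spaces have dimension $N$. □

### 2.2 Universal sets

For a finite set $\mathcal X\subset\mathcal S^{n-1}$, put

$$\mathcal Z_{\mathbf x}=\varphi_{\mathbf x}(\mathcal X\setminus\{-\mathbf x\}),\qquad \mathcal I(\mathcal X)=\{q\in\mathcal V:q|_{\mathcal X}=0\}.$$

As in [3], $\phi$ denotes the monomial basis of $\mathbb P^2_{n-1}$, and $M(\phi,\mathcal Z)$ is the matrix with rows $\phi(\mathbf z)^T$, $\mathbf z\in\mathcal Z$.

**Definition 2.1.** *The set $\mathcal X$ is universal if, for every $\mathbf x\in\mathcal S^{n-1}$, no nonzero $P\in\mathbb P^2_{n-1}$ vanishes on $\mathcal Z_{\mathbf x}$.*

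Equivalently, $M(\phi,\mathcal Z_{\mathbf x})$ always has full column rank. This does not depend on the choice of $Q$. Let $\Sigma$ be the set of singular $q$ with $\|q\|_\infty=1$. It is compact, being the projection of a compact subset of $\mathcal V\times\mathcal S^{n-1}$. Define $K(\mathcal X)\in[1,\infty]$ by

$$K(\mathcal X)^{-1}=\min_{q\in\Sigma}\ \max_{\mathbf y\in\mathcal X}|q(\mathbf y)|.\tag{2.2}$$

**Lemma 2.2.** *The set $\mathcal X$ is universal if and only if $\mathcal I(\mathcal X)$ has no singular element, that is, $K(\mathcal X)<\infty$. This condition is open in the points of $\mathcal X$. When it holds,*

$$|P(\mathbf z)|\le K(\mathcal X)\,(1+\|\mathbf z\|^2/4)^2\max_{\mathcal Z_{\mathbf x}}|P|\tag{2.3}$$

*for all $\mathbf x\in\mathcal S^{n-1}$, $P\in\mathbb P^2_{n-1}$ and $\mathbf z\in\mathbb R^{n-1}$.*

*Proof.* Let $q$ correspond to $P$ under Lemma 2.1. Since $q(-\mathbf x)=0$, the polynomial $P$ vanishes on $\mathcal Z_{\mathbf x}$ exactly when $q$ vanishes on $\mathcal X$. This gives the equivalence. The right side of (2.2) is continuous in the points, which gives openness. Finally, $0\le t_{\mathbf x}\le1$ implies $\max_{\mathcal X}|q|\le\max_{\mathcal Z_{\mathbf x}}|P|$, and (2.3) follows from (2.1). □

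Inequality (2.3) is a poisedness estimate. Put $\Lambda=K(\mathcal X)(1+\Delta^2/4)^2$. For $\|\mathbf z\|\le\Delta$, duality gives a solution of $M(\phi,\mathcal Z_{\mathbf x})^T\lambda=\phi(\mathbf z)$ with $\|\lambda\|_1\le\Lambda$. Hence the minimum norm solution, whose entries are the regression Lagrange polynomials [7, 8], has Euclidean norm at most $\Lambda$. In this sense, $\mathcal Z_{\mathbf x}$ is $\Lambda$-poised in the ball of radius $\Delta$. The sample points are not required to lie in that ball.

## 3 The smallest universal sets

### 3.1 A lower bound

We use Ehresmann's theorem [11] in its standard form for manifolds with boundary. If a proper smooth map to a connected manifold without boundary is a submersion, and so is its restriction to the boundary, then it is a locally trivial fibration. The next lemma is an elementary fact of the type familiar from real Milnor fibrations [5, 12].

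**Lemma 3.1.** *Let $d\ge2$ and let $F:\mathcal S^d\to\mathbb R^d$ be smooth. Suppose that zero is a regular value of $\mathbf a^TF$ for every $\mathbf a\ne\mathbf 0$. Then $F$ has at most two zeros.*

*Proof.* At a zero of $F$, we have $\mathbf a^TDF\ne0$ for all $\mathbf a\neq\mathbf 0$, so $DF$ is invertible. Thus $F$ has finitely many zeros, say $k$, and we may assume $k\ge1$. At any other point, $\mathbf a^TDF\ne0$ for all nonzero $\mathbf a\perp F$. Hence $G=F/\|F\|$ is a submersion into $\mathcal S^{d-1}$.

For small $r>0$, the set $\{\|F\|\le r\}$ consists of $k$ disjoint closed discs, each mapped diffeomorphically by $F$ onto the ball of radius $r$. The compact manifold $\mathcal W=\{\|F\|\ge r\}$ is connected because $d\ge2$. The map $G$ sends each of its $k$ boundary spheres diffeomorphically onto $\mathcal S^{d-1}$. By Ehresmann's theorem, $G:\mathcal W\to\mathcal S^{d-1}$ is a locally trivial fibration. Each fiber is a compact one-dimensional manifold with exactly $k$ boundary points.

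The first boundary sphere is the image of a continuous section. Let $\mathcal W_1$ be the union of those components of the fibers that meet it. In a trivialization over a connected open set, the section stays in one component of the fiber. Therefore $\mathcal W_1$ is open and closed, and so $\mathcal W_1=\mathcal W$. Thus every fiber is connected. A compact connected one-dimensional manifold has at most two boundary points, so $k\le2$. □

**Lemma 3.2.** *No set of at most $N+1$ points is universal.*

*Proof.* Suppose that $\mathcal X$ is universal and $|\mathcal X|\le N+1$. Then $\dim\mathcal I(\mathcal X)\ge n-1$. Choose linearly independent $q_1,\dots,q_{n-1}\in\mathcal I(\mathcal X)$. By Lemma 2.2, the map $F=(q_1,\dots,q_{n-1})$ satisfies the hypothesis of Lemma 3.1 with $d=n-1$. Since $F$ vanishes on $\mathcal X$, we get $|\mathcal X|\le2$. However, a universal set has at least $N\ge6$ points. □

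**Remark 3.1.** The obstruction is not caused by leaving out an antipodal point. For almost every set of $N+1$ points, the projection from any one of them sends the other $N$ to a poised set. Hence the center $\mathbf x$ at which the set fails satisfies $-\mathbf x\notin\mathcal X$. In that chart, all $N+1$ points are present and lie on a quadric.

For $N$ points, even the weaker requirement that all data can be interpolated fails in some chart.

**Corollary 3.1.** *If $|\mathcal X|=N$, then the rows of $M(\phi,\mathcal Z_{\mathbf x})$ are linearly dependent for some $\mathbf x$.*

*Proof.* Otherwise, $\mathcal I(\mathcal X)\cap\mathcal V_{\mathbf y}$ is zero for $\mathbf y\notin\mathcal X$, and is spanned by one nonzero function $q_{\mathbf y}$ for each $\mathbf y\in\mathcal X$. Add a point at which none of these $N$ functions vanishes. The resulting set is universal, contrary to Lemma 3.2. □

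### 3.2 An explicit construction

With one equation fewer, the common zeros can form a curve, and a curve has room for many sample points. Consider

$$h_j(\mathbf y)=y_{j+1}-\tfrac14y_j^2,\qquad j=1,\dots,n-2.$$

**Lemma 3.3.** *For every $\mathbf a\neq\mathbf 0$, the function $q=\sum_ja_jh_j$ is nonsingular.*

*Proof.* Suppose that $q(\mathbf y)=0$ and $\nabla q(\mathbf y)=\mu\mathbf y$ with $\|\mathbf y\|=1$. Then

$$\mu=\mathbf y^T\nabla q(\mathbf y)=q(\mathbf y)-\tfrac14\sum_ja_jy_j^2,$$

so $|\mu|\le\|\mathbf a\|/4$. On the other hand,

$$|\mu|=\|\nabla q(\mathbf y)\|=\Big\|\sum_ja_j\mathbf e_{j+1}-\tfrac12\sum_ja_jy_j\mathbf e_j\Big\|\ge\tfrac12\|\mathbf a\|.$$

Hence $\mathbf a=\mathbf 0$. □

For $0<s\le1/5$, define $\gamma^\pm(s)\in\mathcal S^{n-1}$ by

$$y_j=4s^{2^{j-1}}\quad(1\le j\le n-1),\qquad y_n=\pm\Big(1-\sum_{j<n}y_j^2\Big)^{1/2}.$$

Here $\sum_{j<n}y_j^2\le16s^2/(1-s^2)\le2/3$, so $y_n\ne0$. All the $h_j$ vanish at these points. Put $k=N+2-n$, which is at least $n$. Choose any distinct $s_1,\dots,s_k\in(0,1/5]$, and let

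$$\mathcal X_*=\{\gamma^+(s_i):1\le i\le k\}\cup\{\gamma^-(s_i):1\le i\le n\}.\tag{3.1}$$

**Lemma 3.4.** *We have $\mathcal I(\mathcal X_*)=\operatorname{span}\{h_1,\dots,h_{n-2}\}$.*

*Proof.* Let $q\in\mathcal I(\mathcal X_*)$. Eliminate $y_n^2$ by the equation of the sphere, and then $y_1^2,\dots,y_{n-2}^2$ by the $h_j$. This gives

$$q=\sum_ja_jh_j+A(y_1,\dots,y_{n-1})+y_nB(y_1,\dots,y_{n-1}).$$

Here $B$ is affine, and $A$ is a combination of the $k$ monomials

$$1,\qquad y_j\ \ (j\le n-1),\qquad y_iy_j\ \ (i<j\le n-1),\qquad y_{n-1}^2.$$

Along $\gamma^\pm$, these are positive multiples of the powers of $s$ with exponents $0$, $2^{j-1}$, $2^{i-1}+2^{j-1}$ and $2^{n-1}$. The exponents are distinct by the uniqueness of binary expansions.

By Descartes' rule of signs, a nonzero polynomial with at most $l$ terms has at most $l-1$ positive roots. Subtracting the values of $q$ at $\gamma^+(s_i)$ and $\gamma^-(s_i)$ shows that $B$ vanishes at $s_1,\dots,s_n$. It has at most $n$ terms, so $B=0$. Then $A$ vanishes at $s_1,\dots,s_k$, so $A=0$. □

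Lemmas 2.2, 3.3 and 3.4 show that $\mathcal X_*$ is universal. Together with Lemma 3.2, this answers our question.

**Theorem 3.1.** *For every $n\ge3$, the minimum cardinality of a universal subset of $\mathcal S^{n-1}$ is*

$$\tfrac12n(n+1)+2.$$

*It is attained by the set* (3.1).

Universality is preserved by every Möbius transformation $T$ of the sphere, because $\varphi_{\mathbf x'}\circ T\circ\varphi_{\mathbf x}^{-1}$ is a similarity when $T(-\mathbf x)=-\mathbf x'$. Hence every open spherical cap contains a universal set of $N+2$ points.

## 4 Random sample sets

In this section, $\mathcal X$ consists of $p$ independent uniformly distributed points of $\mathcal S^{n-1}$. We use three standard facts on semialgebraic sets [2]. Projections do not increase dimension. A set whose fibers over a $b$-dimensional base have dimension at most $a$ has dimension at most $a+b$. A subset of a manifold of smaller dimension than that manifold has measure zero.

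### 4.1 Fully determined models

**Lemma 4.1.** *There is a nonempty open set of $(N+n-2)$-tuples of points that are not universal.*

*Proof.* Let $q_0=y_n^2-1/4$. It is nonsingular, and its zero set consists of two parallel spheres.

Any $q\in\mathcal V$ can be written as $A(\mathbf y')+y_nB(\mathbf y')$, where $\mathbf y'=(y_1,\dots,y_{n-1})$, $A$ is quadratic and $B$ is affine. If $q$ vanishes on $\{q_0=0\}$, then $A$ and $B$ vanish on $\|\mathbf y'\|^2=3/4$. Thus $B=0$, and $q$ is a multiple of $q_0$. The evaluations at points of $\{q_0=0\}$ therefore span a space of dimension $N+n-1$. Choose $N+n-2$ such points with independent evaluations.

For every nearby tuple $\mathcal X$, the space $\mathcal I(\mathcal X)$ is two-dimensional and contains some $q$ close to $q_0$. Since nonsingularity is an open condition, we may assume that the segment from $q_0$ to $q$ consists of nonsingular functions.

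If $\mathcal X$ were universal, we could also join $q$ to $-q$ through nonsingular functions in $\mathcal I(\mathcal X)\setminus\{0\}$. We would then obtain a smooth path $q_t$ of nonsingular functions from $q_0$ to $-q_0$. Ehresmann's theorem, applied to the projection of $\{(\mathbf y,t):q_t(\mathbf y)\ge0\}$ onto the $t$-axis, would make $\{q_0\ge0\}$ and $\{q_0\le0\}$ diffeomorphic. This is impossible, since the first set has two components and the second has one. □

**Theorem 4.1.** *Let $n\ge3$. The probability that $\mathcal X$ is universal is*

- *zero if $p\le N+1$;*
- *strictly between zero and one if $N+2\le p\le N+n-2$;*
- *one if $p\ge N+n-1$.*

*Proof.* The first case is Lemma 3.2. Adding points preserves universality. Hence Theorem 3.1 and the openness in Lemma 2.2 give a positive probability for $p\ge N+2$. Likewise, Lemma 4.1 gives a probability less than one for $p\le N+n-2$.

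The set $\Sigma$ is semialgebraic of dimension at most $(n-1)+(N-1)$. The zero set of each $q\in\Sigma$ has dimension at most $n-2$. So the tuples that are not universal form a set of dimension at most

$$N+n-2+p(n-2).$$

This is less than $p(n-1)$ when $p\ge N+n-1$. □

### 4.2 Minimum Frobenius norm models

DFGA itself uses only $2n-1$ points. A set $\mathcal Z$ is poised in the minimum Frobenius norm sense if the saddle point matrix [3, (3.5)] is nonsingular. This holds exactly when $\mathcal Z$ affinely spans $\mathbb R^{n-1}$ and the rows of $M(\phi,\mathcal Z)$ are independent.

**Theorem 4.2.** *Suppose that $n+1\le p\le N-n+1$, or that $(n,p)=(3,5)$. Then, with probability one, $\mathcal Z_{\mathbf x}$ is poised in the minimum Frobenius norm sense for all $\mathbf x$. In particular, this holds for $p=2n-1$ and every $n\ge3$.*

*Proof.* If a nonzero affine $P$ vanishes on $\mathcal Z_{\mathbf x}$, then $t_{\mathbf x}(P\circ\varphi_{\mathbf x})$ is a nonzero affine function vanishing on $\mathcal X$. Since $p\ge n+1$, this has probability zero.

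Put $d=n-1$ and $N_j=(j+1)(j+2)/2$. Consider a minimal set of distinct points $\mathbf z^1,\dots,\mathbf z^s\in\mathbb R^d$ with dependent rows, and let $j\ge1$ be the dimension of its affine hull. Then $s\le N_j+1$, and

$$\sum_i\lambda_i\binom{1}{\mathbf z^i}\binom{1}{\mathbf z^i}^{T}=0\qquad\text{with all }\lambda_i\ne0.\tag{4.1}$$

The positive and negative parts of this sum have the same range, which must have dimension $j+1$. Hence $s\ge2j+2$.

If $n=3$, then $s\le5$ forces $j=1$. Four points of $\mathcal X$ then lie on a circle, which has probability zero. So assume $d\ge3$.

In coordinates on the affine hull, (4.1) is a system of $N_j$ equations in $(\mathbf z,\lambda)$. Its derivative is surjective, because a quadratic vanishing together with its gradient on an affinely spanning set is zero. The affine hull depends on $(j+1)(d-j)$ parameters, and rescaling $\lambda$ does not change the points. Therefore these tuples have codimension at least

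$$c=(s-j-1)(d-j)+N_j+1-s$$

in $(\mathbb R^d)^s$. There are three cases:

- If $j=d$, then $c\ge N+1-p>d$.
- If $j=d-1$, then $c=d(d-1)/2+1>d$.
- If $1\le j\le d-2$, then $c\ge(j+1)(d-j)>d$.

The center $\mathbf x$ contributes only $d$ parameters, so the exceptional tuples on the sphere have measure zero. Finally, $2n-1\le N-n+1$ for $n\ge4$. □

## 5 Conditioning analysis

On the set (3.1), the coordinate $y_{n-1}$ is doubly exponentially small in $n$, so $K(\mathcal X_*)$ is huge. We now show that one more point permits a polynomial bound. The curve is replaced by a surface carrying thin ridges, one for each complex coordinate. Every two ridges cross, and the crossing detects the products of the corresponding coordinates.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. For a polynomial $r$, let $[r]$ denote the largest absolute value of its coefficients in real coordinates. Put

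$$\psi(\mathbf u)=1+u_1^2,\qquad \omega(t)=(-t,-t^2,1)^T,\qquad \Gamma=\{(s+\mathrm i)^{-1}:-1\le s\le1\}\subset\mathbb C.$$

We begin with two estimates in fixed dimension.

**Lemma 5.1.** *There is an absolute constant $\tau\in(0,1/2]$ for which the following hold.*

(i) *Let $r(\mathbf u,w_0)$ be a polynomial of degree at most two on $\mathbb R^3\times\mathbb R$ without the monomials $u_3^2$ and $w_0$. Then*

$$[r]\le C\sup_{\mathbf u\in\mathcal S^2}|r(\mathbf u,u_1u_2)|.$$

(ii) *Let $r(\mathbf u,w_0,\zeta)=\operatorname{Re}(L(u_1,u_2,w_0)\zeta)+B(\zeta)$, where $L$ is affine with complex coefficients and $B$ is a real quadratic form on $\mathbb C$. Then, for $0\le t\le\tau$,*

$$[r]\le C\sup\{|r(\mathbf u,u_1u_2,\zeta)|:\ \mathbf u\in\mathcal S^2,\ \omega(t)^T\mathbf u=0,\ \zeta\in\psi(\mathbf u)\Gamma\}.$$

*Proof.* Both spaces of polynomials have fixed dimension, and the supremum in (ii) is continuous in $(r,t)$. By compactness, it suffices to show that each supremum, with $t=0$ in (ii), vanishes only for $r=0$.

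(i) If $r(\mathbf u,u_1u_2)$ vanishes on $\mathcal S^2$, then it is divisible by $\|\mathbf u\|^2-1$. Its highest homogeneous part is therefore divisible by $\|\mathbf u\|^2$. This rules out the monomial $w_0^2$, and then the monomials $u_iw_0$. What remains is a multiple of $\|\mathbf u\|^2-1$ without $u_3^2$, hence zero.

(ii) The set $\psi\Gamma$ is an arc of the circle $|\zeta|^2+\psi\operatorname{Im}\zeta=0$. A quadratic in $\zeta$ vanishing on this arc is a real multiple $\alpha$ of that equation. Thus $B=\alpha|\zeta|^2$, so $\alpha$ is independent of $\mathbf u$, and $L(u_1,u_2,u_1u_2)=-\mathrm i\alpha\psi$ on $u_1^2+u_2^2=1$. The functions $1,u_1,u_2,u_1u_2,\psi$ are linearly independent there. Hence $\alpha=0$ and $L=0$. □

Write $n-3=2m+e$ with $e\in\{0,1\}$, and use coordinates

$$\mathbf y=(\mathbf u,\mathbf b),\qquad\mathbf u\in\mathbb R^3,\qquad \mathbf b=(b_0,b_1,\dots,b_m)\in\mathbb R^e\times\mathbb C^m.$$

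We write the argument for $e=1$. For $e=0$, delete the coordinate $b_0$, its equation and every term containing it. Set

$$\delta=n^{-11},\qquad\varepsilon=n^{-23},\qquad\omega_j=\omega(\tau j/m),\qquad\ell_j(\mathbf u)=\omega_j^T\mathbf u.$$

Let $\mathcal Y\subset\mathcal S^{n-1}$ be the common zero set of

$$E_0=b_0-\varepsilon u_1u_2,\qquad E_j=(\ell_j(\mathbf u)+\mathrm i\delta)b_j-\varepsilon\delta\,\psi(\mathbf u)\quad(1\le j\le m).$$

In the scaled variables $\mathbf w=\mathbf b/\varepsilon$, these equations read $\mathbf w=W(\mathbf u)$, where

$$W_0(\mathbf u)=u_1u_2,\qquad W_j(\mathbf u)=\frac{\delta\,\psi(\mathbf u)}{\ell_j(\mathbf u)+\mathrm i\delta}.$$

For $\theta\in\mathbb R^e\times\mathbb C^m$, put $E_\theta=\theta_0E_0+\sum_{j\ge1}\operatorname{Re}(\bar\theta_jE_j)\in\mathcal V$.

Let $\mathcal R$ be the span of the real monomials of degree at most two in $(\mathbf u,\mathbf w)$ other than

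$$u_3^2,\qquad w_0,\qquad u_3\operatorname{Re}w_j,\qquad u_3\operatorname{Im}w_j\quad(1\le j\le m).$$

There are $n-2$ omitted monomials, so $\dim\mathcal R=N+3$. They can be eliminated by the equation of the sphere and the $E_j$. Hence every $q\in\mathcal V$ can be written as

$$q=E_\theta+r(\mathbf u,\mathbf b/\varepsilon),\qquad r\in\mathcal R.\tag{5.1}$$

The coefficients $[r]$ are always taken in the variables $(\mathbf u,\mathbf w)$. The next two lemmas control the two terms of (5.1).

**Lemma 5.2.** *For all sufficiently large $n$ and all $r\in\mathcal R$, we have $[r]\le C\sup_{\mathcal Y}|r|$.*

*Proof.* We work in the variables $(\mathbf u,\mathbf w)$. Let $\mathcal Y_*$ consist of the points with $\mathbf u\in\mathcal S^2$ and $w_0=u_1u_2$ for which there is a set $J\subset\{1,\dots,m\}$, $|J|\le2$, such that

$$\ell_j(\mathbf u)=0,\quad w_j\in\psi(\mathbf u)\Gamma\quad(j\in J),\qquad w_l=0\quad(l\ge1,\ l\notin J).$$

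First, we prove the estimate on $\mathcal Y_*$. Write

$$r=r_0(\mathbf u,w_0)+\sum_jr_j(\mathbf u,w_0,w_j)+\sum_{j<k}r_{jk}(w_j,w_k),$$

where $r_0$ and $r_j$ are as in Lemma 5.1 and $r_{jk}$ is real bilinear. Let $S=\sup_{\mathcal Y_*}|r|$. The points with $J=\emptyset$ give $[r_0]\le CS$ by Lemma 5.1(i). Those with $J=\{j\}$ then give $[r_j]\le CS$ by Lemma 5.1(ii). For $J=\{j,k\}$, take a unit vector $\mathbf u$ orthogonal to $\omega_j$ and $\omega_k$. Since $\Gamma$ contains the real basis $\{-\mathrm i,(1-\mathrm i)/2\}$ of $\mathbb C$ and $1\le\psi\le2$, we get $[r_{jk}]\le CS$. Therefore

$$[r]\le C\sup_{\mathcal Y_*}|r|.\tag{5.2}$$

Second, we approximate a given point $(\mathbf u,\mathbf w)\in\mathcal Y_*$ by a point of $\mathcal Y$. By the Vandermonde formula, any three distinct $\omega_j$ form a matrix with smallest singular value at least $cn^{-3}$. We claim that there is $\mathbf u'\in\mathcal S^2$ with

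$$\|\mathbf u'-\mathbf u\|\le n^{-3},\qquad\ell_j(\mathbf u')=0\ \ (j\in J),\qquad|\ell_l(\mathbf u')|\ge cn^{-7}\ \ (l\notin J).\tag{5.3}$$

If $|J|=2$, take $\mathbf u'=\mathbf u$. If $J=\{j\}$, consider the great circle $\{\ell_j=0\}$. If $J=\emptyset$, consider a great circle through $\mathbf u$ and $\mathbf e_3$. On this circle, each $\ell_l$ with $l\notin J$ is a sinusoid of amplitude at least $cn^{-3}$. So the points at which some such $|\ell_l|$ is at most $\kappa$ have total length at most $C\kappa n^4$. Taking $\kappa$ to be a small multiple of $n^{-7}$ proves (5.3).

For $j\in J$, write $w_j=\psi(\mathbf u)/(s_j+\mathrm i)$ with $|s_j|\le1$. Choose $\mathbf v\in\operatorname{span}\{\omega_j:j\in J\}$ with $\ell_j(\mathbf v)=\delta s_j$ for $j\in J$. Then $\mathbf v\perp\mathbf u'$ and $\|\mathbf v\|\le Cn^3\delta=Cn^{-8}$. For large $n$, the unit vector $\mathbf u''=(1-\|\mathbf v\|^2)^{1/2}\mathbf u'+\mathbf v$ satisfies

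$$W_j(\mathbf u'')=\frac{\psi(\mathbf u'')}{s_j+\mathrm i}\quad(j\in J),\qquad|W_l(\mathbf u'')|\le C\delta n^7=Cn^{-4}\quad(l\ge1,\ l\notin J).$$

On the unit ball, $\|W\|^2\le2n$, and each $W_j$ has Lipschitz constant at most $C/\delta$. By the intermediate value theorem, there is $\varrho\in[1-2n\varepsilon^2,1]$ with $\varrho^2+\varepsilon^2\|W(\varrho\mathbf u'')\|^2=1$. The point $(\varrho\mathbf u'',W(\varrho\mathbf u''))$ belongs to $\mathcal Y$ and differs from $(\mathbf u,\mathbf w)$ by at most $Cn^{-3}$ in every coordinate.

Finally, all these coordinates are bounded by $2$, and $r$ has at most $Cn^2$ monomials. Hence

$$\sup_{\mathcal Y_*}|r|\le\sup_{\mathcal Y}|r|+Cn^{-1}[r].$$

For large $n$, the last term is absorbed in (5.2). □

**Lemma 5.3.** *For all sufficiently large $n$, all $\theta$ and all $\mathbf y\in\mathcal S^{n-1}$,*

$$\|E_\theta\|_\infty\le C\delta^{-2}\big(|E_\theta(\mathbf y)|+\|\operatorname{grad}E_\theta(\mathbf y)\|\big).$$

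*Proof.* In real coordinates, $E_\theta=\mathbf a(\mathbf u)^T\mathbf b+\chi(\mathbf u)$, where $a_0=\theta_0$ and $a_j=\theta_j(\ell_j(\mathbf u)-\mathrm i\delta)$. On the sphere, the Cauchy–Schwarz inequality and $\delta\sqrt n\le1$ give

$$\delta\|\theta\|\le\|\mathbf a\|\le2\|\theta\|,\qquad|\chi|\le C\varepsilon\|\theta\|,\qquad|E_\theta|+\|\nabla E_\theta\|\le C\|\theta\|.$$

Let $\mu=\mathbf y^T\nabla E_\theta(\mathbf y)$. The $\mathbf b$-component of $\operatorname{grad}E_\theta(\mathbf y)$ is $\mathbf a-\mu\mathbf b$. Therefore

$$\begin{aligned}\delta^2\|\theta\|^2\le\|\mathbf a\|^2&=\mathbf a^T(\mathbf a-\mu\mathbf b)+\mu\,(E_\theta(\mathbf y)-\chi(\mathbf u))\\&\le C\|\theta\|\big(\|\operatorname{grad}E_\theta(\mathbf y)\|+|E_\theta(\mathbf y)|+\varepsilon\|\theta\|\big).\end{aligned}$$

Since $\varepsilon=\delta^2/n$, the last term is absorbed for large $n$. The claim follows from $\|E_\theta\|_\infty\le C\|\theta\|$. □

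It remains to select the sample points from $\mathcal Y$, for which we use the classical Fekete argument.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every $n\ge3$, some set $\mathcal X\subset\mathcal S^{n-1}$ of $N+3$ points satisfies $K(\mathcal X)\le Cn^{72}$. Consequently, for every center $\mathbf x$ and every $\Delta>0$, the set $\mathcal Z_{\mathbf x}$ is $\Lambda$-poised in the ball of radius $\Delta$, in the sense of Section 2.2, with*

$$\Lambda=Cn^{72}(1+\Delta^2/4)^2.$$

*Proof.* Finitely many values of $n$ are covered by Theorem 3.1 after adding a point and enlarging $C$. So let $n$ be large.

By Lemma 5.2, the restriction of $\mathcal R$ to the compact set $\mathcal Y$ has dimension $N+3$. Choose $N+3$ points $\mathcal X\subset\mathcal Y$ that maximize the absolute value of the interpolation determinant. By Cramer's rule, the Lagrange functions are bounded by one on $\mathcal Y$. Hence

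$$[r]\le C\sup_{\mathcal Y}|r|\le Cn^2\max_{\mathcal X}|r|\qquad(r\in\mathcal R).\tag{5.4}$$

Let $q\in\mathcal V_{\mathbf y}$, and write it as in (5.1). On the sphere, the function $r(\mathbf u,\mathbf b/\varepsilon)$ and its gradient are bounded by $Cn^2\varepsilon^{-2}[r]=Cn^{48}[r]$. At $\mathbf y$, the value and tangential gradient of $E_\theta$ are the negatives of those of this function. Lemma 5.3 therefore gives $\|E_\theta\|_\infty\le Cn^{70}[r]$. Since $q=r$ on $\mathcal X$, it follows from (5.4) that

$$\|q\|_\infty\le Cn^{70}[r]\le Cn^{72}\max_{\mathcal X}|q|.$$

Thus $K(\mathcal X)\le Cn^{72}$, and the bound on $\Lambda$ follows from (2.3). □

## 6 Conclusions

For $n\ge3$, determining a quadratic model in every Cayley chart costs exactly two more points than determining it in one chart. Uniform random sampling needs $n-1$ extra points to achieve this almost surely. Three well chosen extra points achieve it with a poisedness constant that is polynomial in $n$.

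These results concern the geometry of sample sets, and we make no claim about the practical performance of an algorithm. The exponent in Theorem 5.1 has not been optimized, and we do not know whether $N+2$ points can also have a polynomial constant. For $n\ge4$ and $N-n+1<p<N$, we do not know whether some set of $p$ points is poised in the minimum Frobenius norm sense in every chart. Theorem 4.2 gives such sets for $p=N-n+1$, and Corollary 3.1 excludes them for $p=N$.
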